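# Cycling of Warm Starts in the PATH Solver: The Nondegenerate Cycle-Free Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PATH solver starts its pivoting at the current point, and the resulting path can close into a cycle. We determine the nondegenerate matrices (those with no zero principal minor) for which this never happens, whatever the constant term and starting point. For any bounds on the variables, a nondegenerate matrix which admits a cycle admits one of four pivots. For the standard linear complementarity problem, the signs of the principal minors of a nondegenerate cycle-free matrix depend on at most three indices and follow one of five patterns. Such a problem has at most four solutions, in any dimension. If the matrix is also irreducible and is not a P-matrix, all solutions can be computed from rational data in polynomial time.

## 1 Introduction

Lemke's method [6] follows a path which begins on a ray, and so cannot return to its starting point. The PATH solver of Dirkse and Ferris [3], which builds on the path search of Ralph [11], begins at the current iterate and takes the residual as covering vector. This warm start saves pivots, but the guarantee is lost. Dirkse and Ferris let the path parameter oscillate and become negative, and they report subproblems on which the bases then repeat [3, Sections 2.2 and 5.7]. We ask which matrices are immune to this.

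It is classical that the inverse image of a generic line under a piecewise-linear map consists of arcs and loops; see Eaves and Scarf [4]. Loops are absent for P-matrices, whose normal maps are homeomorphisms [12, 13]. The analyses in [3, 11], and that of the piecewise Newton method in [5], rest on invertibility or coherent orientation. Talman and Van der Heyden [14] allow an arbitrary start by following a different path. We know of no earlier necessary and sufficient condition for the absence of loops.

We give such a condition for nondegenerate matrices and work out its consequences. Most of the paper concerns the following problem.

**Definition 1 (LCP)** *Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, find $z,w\ge0$ such that $w=Mz+q$ and $z^\top w=0$.*

With $z=x_+$ and $w=x_+-x$, the solutions correspond to the zeros of the normal map
$$A(x):=Mx_++q+x-x_+ .$$
From a starting point $x^0$ with residual $r:=A(x^0)$, PATH follows the solutions of $A(x)=(1-t)r$ until $t=1$.

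**Example 2** *A cycle on a problem which Lemke's method solves.*

Let
$$M=\begin{bmatrix}1&2&1\\2&1&1\\1&1&2\end{bmatrix},\qquad q=(-8,-8,-17),\qquad x^0=(8,-1,-5).$$
Lemke's method succeeds because $M$ is positive [2]. The warm start has $r=(0,7,-14)$, and its path is the quadrilateral with vertices
$$(8,-\tfrac72,0),\quad(1,0,7),\quad(6,1,0),\quad(8,0,-7),$$
at which $t=\frac5{14},\frac67,\frac27,-\frac17$. No ratio test has a tie, so no tie-breaking rule can help.

Section 2 defines paths and cycles. Section 3 shows that a nondegenerate matrix with any cycle has one of four pivots. The resulting test involves the $2\times2$ blocks of principal pivot transforms, as does the characterization of sufficient matrices by Cottle and Guu [1]. Section 4 gives the classification, its consequences, and the extension of the test to general bounds. Section 5 contains examples, one of which shows that nondegeneracy is needed, and Section 6 concludes.

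We use the following notation. The vector of ones is $e$, and $e_i$ is the $i$th unit vector. The submatrix of $M$ with rows $I$ and columns $Z$ is $M_{IZ}$. A matrix is *nondegenerate* if its principal minors are nonzero, and a *P-matrix* if they are positive; the empty minor is $1$. It is *irreducible* if $M_{I I^c}\neq0$ for every nonempty proper index set $I$. Index sets are identified with vertices of the cube $\mathbb F_2^n$, so that $\alpha+\beta$ is a symmetric difference.

## 2 Paths and Cycles

Except in Section 5.3, $M$ is nondegenerate.

### 2.1 Path Generation

For $r=A(x^0)\ne0$, let
$$\Gamma:=\{(x,t)\mid A(x)=(1-t)r,\ t\le1\}.$$
As in the relaxed rule of [3], $t$ has no lower bound. Each index set $\alpha$, called a *basis*, determines a closed orthant, in which $x_i\ge0$ for $i\in\alpha$ and $x_i\le0$ otherwise. On each orthant $A$ is affine and nonsingular. The part of $\Gamma$ over an orthant is therefore a convex subset of a line parameterized by $t$. The hyperplanes $x_i=0$ are called *walls*.

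**Definition 3** *The* path *of $x^0$ is the component of $\Gamma$ containing $(x^0,0)$. It is* regular *if it meets the walls in finitely many points, each on only one wall. A* cycle *is a regular path which is a closed polygon on which $t<1$. The matrix $M$ is* cycle-free *if no choice of $q$ and $x^0$ gives a cycle.*

A regular path is traced by nondegenerate pivots, one for each wall crossed.

### 2.2 Principal Pivots

On $\Gamma$ we have $w=Mz+q-(1-t)r$. Exchanging $z_i$ and $w_i$ for $i\in\alpha$ gives the equivalent system
$$y=N\xi+p(t),\qquad y,\xi\ge0,\qquad y^\top\xi=0. \tag{1}$$
Here $y$ holds the basic variables, $\xi$ holds the nonbasic ones, and $N=M^\alpha$ is a principal pivot transform. We call $N$ a *tableau*. A point lies in the orthant $\alpha$ exactly when $\xi=0$. The function $p(t)$ is an invertible linear image of $q-(1-t)r$. Hence any nonconstant affine $p$, together with a solution of (1) at $t=0$, arises from some $q$ and $x^0$.

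We quote the following standard facts; see [2].

**Lemma 4** *Let $N=M^\alpha$.*

1. *$N^\beta=M^{\alpha+\beta}$ and $\det N_{\beta\beta}=\det M_{\alpha+\beta,\alpha+\beta}/\det M_{\alpha\alpha}$. If $\beta\subset Z$, then $(N_{ZZ})^\beta=(N^\beta)_{ZZ}$.*
2. *A pivot on $j$ gives the tableau $N'$ with entries, for $i,k\neq j$,*
$$N'_{jj}=\frac1{N_{jj}},\quad N'_{jk}=-\frac{N_{jk}}{N_{jj}},\quad N'_{ij}=\frac{N_{ij}}{N_{jj}},\quad N'_{ik}=N_{ik}-\frac{N_{ij}N_{jk}}{N_{jj}}. \tag{2}$$
3. *If $P$ is a P-matrix and $\xi_j(P\xi)_j\le0$ for all $j$, then $\xi=0$. Every LCP with matrix $P$ has exactly one solution.*

Two consequences of (2) will be used often. If $h\notin Z$ and $N_{hZ}=0$, then pivots in $Z$ leave row $h$ unchanged. If $N_{II^c}=0$ in one tableau, the same is true in every tableau.

### 2.3 Folds

Suppose a regular path crosses the wall $x_i=0$ at $t=\bar t$, between the bases $\alpha$ and $\alpha+e_i$. In (1), $p_i$ is then nonconstant and vanishes at $\bar t$. On one side of the wall $y_i=p_i(t)>0$, and on the other $\xi_i=-p_i(t)/N_{ii}>0$. Thus $t$ reverses direction exactly when $N_{ii}<0$. Whenever $N_{ii}<0$, we call $i$ a *fold* at $\alpha$, and row $i$ of $N$ a *fold row*.

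## 3 A Local Criterion

The criterion consists of two conditions, each imposed on every tableau $N$ and all $i\ne j$:

(C1) If $N_{ii}<0$, then $N_{ij}\ge0$.

(C2) If $N_{ii}<0$ and $N_{jj}<0$, then $N_{ii}N_{jj}<N_{ij}N_{ji}$.

Under these conditions, a fold keeps apart the two branches which leave it.

**Lemma 5** *Assume (C1) and (C2). Suppose that along a regular path, $t$ has a local minimum at a point $(\bar x,\bar t)$ of the wall $x_i=0$. Then this is the only point of $\Gamma$ with $x_i=0$ and $t\ge\bar t$. At a reversal which is a local maximum, the same holds with $t\le\bar t$.*

**Proof** The two cases are symmetric, so consider a minimum. Write (1) at a basis of $\bar x$. Then $N_{ii}<0$, and $p_i(t)$ has the sign of $t-\bar t$. At any point of $\Gamma$ with $x_i=0$ and $t\ge\bar t$, row $i$ reads
$$0=p_i(t)+\sum_{j\ne i}N_{ij}\xi_j. \tag{3}$$
Every term is nonnegative by (C1). Hence $t=\bar t$, and $\xi$ vanishes outside $Z:=\{j\ne i\mid N_{ij}=0\}$.

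We claim that $N_{ZZ}$ is a P-matrix. Otherwise, take a minimal $\beta\subset Z$ with $\det N_{\beta\beta}<0$, and let $j\in\beta$. Pivoting on $\beta\setminus\{j\}$ makes $j$ a fold and leaves row $i$ unchanged. The $(i,j)$ entry is still zero, contradicting (C2).

The differences between our point and $\bar x$ satisfy $\Delta y_Z=N_{ZZ}\Delta\xi_Z$. Complementarity gives $\Delta\xi_j\Delta y_j\le0$ for all $j$. By Lemma 4, $\Delta\xi=0$, so the points coincide. □

**Theorem 6** *For a nondegenerate matrix $M$, the following are equivalent:*

(a) *$M$ is cycle-free.*

(b) *No choice of $q$ and $x^0$ gives a cycle of four pivots.*

(c) *Conditions (C1) and (C2) hold.*

*If they fail, cycles of four pivots occur for a nonempty open set of pairs $(q,x^0)$.*

**Proof** Clearly (a) implies (b). Assume (c), and suppose there is a cycle. At a point of the cycle where $t$ is least, some $x_i$ changes sign. It must vanish at another point of the cycle, contrary to Lemma 5. Thus (c) implies (a).

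Now suppose that (c) fails for $N$ and $I=\{i,j\}$, and let $K:=N_{II}$. There is a vector $\lambda>0$ with $\lambda^\top K<0$. Indeed, if a row of $K$ is negative, give it weight $1$ and give the other row a small weight. Otherwise $K$ has negative diagonal, nonnegative off-diagonal entries and positive determinant, and we may take $\lambda^\top=-e^\top K^{-1}$.

Let $p_I(t)$ traverse the line $\lambda^\top p_I=1$, and let the other components of $p$ equal a large constant. With $\xi$ zero outside $I$, the rows $I$ of (1) hold for some $t$ exactly when
$$\lambda^\top y_I-\lambda^\top K\xi_I=1 .$$
All four coefficients are positive. The nonnegative complementary solutions therefore form a quadrilateral, with one vertex on each half-axis. For a large enough constant, the other basic variables are positive all around it.

Parameterize the line so that $t=0$ at an interior point of an edge and $t<1$ on the whole quadrilateral. This gives a cycle of four pivots. Its wall crossings are transversal, so it persists under small changes of $q$ and $x^0$. □

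## 4 Classification

### 4.1 Signs of the Principal Minors

Define $s:\mathbb F_2^n\to\mathbb F_2$ and its differences by
$$(-1)^{s(\alpha)}=\operatorname{sign}\det M_{\alpha\alpha},\qquad d_i(\alpha):=s(\alpha+e_i)+s(\alpha).$$
By Lemma 4, $i$ is a fold at $\alpha$ exactly when $d_i(\alpha)=1$. Let $J$ be the set of indices which are folds at some basis; these are the variables on which $s$ depends.

Replacing $M$ by $M^\beta$ replaces $s(\alpha)$ by $s(\alpha+\beta)+s(\beta)$. Condition (C2) says that $s$ does not alternate around any square of the cube. Both conditions pass to tableaux and their principal submatrices, and are unaffected by positive row scaling. We begin with matrices of order three.

**Lemma 7** *Let $N$ be a nondegenerate $3\times3$ matrix satisfying (C1) and (C2), with sign function $s$.*

1. *The function $s$ takes the value $1$ an even number of times.*
2. *It is not $\alpha_1\alpha_2+\alpha_1\alpha_3+\alpha_2\alpha_3$.*
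3. *If $s=\alpha_3+\alpha_2(\alpha_1+\alpha_3)$, then $N_{12},N_{21}>0$ and $N_{13},N_{23}<0$.*

**Proof** We scale the rows of each tableau under consideration so that its diagonal entries are $\pm1$. First note that
$$N_{ii}=N_{jj}=1\ \text{ and }\ N_{ij}N_{ji}>1\quad\Longrightarrow\quad N_{ij},N_{ji}>0. \tag{4}$$
Indeed, a pivot on $i$ makes $j$ a fold, and (C1) gives $N_{ji}\geq0$.

If part 1 fails, some level set of $s$ has one or three elements. Suppose it has one, and pivot to that basis. All nonempty principal minors are then negative, and the off-diagonal entries are nonnegative. But
$$\det N=-1+\sum_{i<j}N_{ij}N_{ji}+N_{12}N_{23}N_{31}+N_{13}N_{32}N_{21}>0,$$
since each $N_{ij}N_{ji}>1$. This is a contradiction.

Suppose the level set has three elements. They form a path in the cube, since any other triple produces an alternating square. We may take them to be $\emptyset,\{1\},\{2\}$. Then $N_{11}=N_{22}=1$, $N_{33}=-1$ and $N_{12}N_{21}>1$, so (4) applies. The index $3$ is a fold at all three bases. By (C1) and (2),
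$$N_{31},N_{32}\ge0,\qquad N_{32}\ge N_{31}N_{12},\qquad N_{31}\ge N_{32}N_{21}.$$
These force $N_{31}=N_{32}=0$. Hence $\det N=N_{12}N_{21}-1>0$, which puts $\{1,2,3\}$ in the level set as well. This proves part 1.

For the function in part 2, the diagonal is positive and all $N_{ij}N_{ji}>1$. By (4), $N$ is positive. A pivot on $k$ makes the other two indices $i,j$ folds, so $N_{ij}\ge N_{ik}N_{kj}$. Let $\Pi$ be the product of the six off-diagonal entries. Multiplying the six inequalities gives $\Pi\ge\Pi^2$, although $\Pi>1$.

In part 3, the diagonal is $(1,1,-1)$, and (4) gives $N_{12},N_{21}>0$. The minor on $\{2,3\}$ is positive and $N_{32}\ge0$, so $N_{23}<0$. Since $2$ is a fold at $\{1\}$, we have $N_{23}\ge N_{21}N_{13}$. Thus $N_{13}<0$. □

We can now state the main result. The names in the table are borrowed from singularity theory as mnemonics.

**Theorem 8** *Let $M$ be nondegenerate and cycle-free. Then $|J|\le3$. After a principal pivot transform and a permutation of the indices, $s$ is one of the following.*

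| type | $J$ | $s(\alpha)$ |
|---|---|---|
| P-matrix | $\emptyset$ | $0$ |
| fold | $\{1\}$ | $\alpha_1$ |
| cusp | $\{1,2\}$ | $\alpha_1+\alpha_2+\alpha_1\alpha_2$ |
| swallowtail | $\{1,2,3\}$ | $\alpha_3+\alpha_2(\alpha_1+\alpha_3)$ |
| umbilic | $\{1,2,3\}$ | $\alpha_1+\alpha_2+\alpha_3+\alpha_1\alpha_2+\alpha_1\alpha_3+\alpha_2\alpha_3$ |

**Proof** By Theorem 6 and Lemma 7(1), $s$ sums to zero over every three-dimensional face of the cube. In the multilinear polynomial representing $s$, the coefficient of $\prod_{i\in I}\alpha_i$ is $\sum_{\beta\subset I}s(\beta)$. Hence $s$ has degree at most two.

Form a graph on $J$ by joining $i$ and $j$ when $\alpha_i\alpha_j$ occurs in $s$. Then $d_i$ is a constant plus the sum of $\alpha_j$ over the neighbors $j$ of $i$.

Let $i,j\in J$ be distinct and nonadjacent. If $d_i=d_j=1$ at some basis, then $s$ alternates around a square. So $d_i$ and $d_j$ have disjoint supports. A nonzero affine function equals $1$ on at least half of the cube, whence
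$$d_j=1+d_i. \tag{5}$$

It follows that each vertex has at most one non-neighbor. For if $j$ and $k$ were two non-neighbors of $i$, then $d_j=d_k$. If $j,k$ are nonadjacent, this contradicts (5). If they are adjacent, then $d_j$ depends on $\alpha_k$, while $d_k$ does not.

Suppose the graph has a triangle $i,j,k$. On each face in these three directions, $d_i+d_j+d_k$ is constant, and $(d_i,d_j)$ takes all four values. If the constant were $0$, the face would have a vertex with $d_i=d_j=d_k=0$. The corresponding $3\times3$ block would contradict Lemma 7(2). Therefore
$$d_i+d_j+d_k\equiv1. \tag{6}$$
By (6), a further vertex $h$ is adjacent to an even number of $i,j,k$. It is thus adjacent to exactly two, say $j$ and $k$. Applying (6) to $h,j,k$ gives $d_h=d_i$, contrary to (5). So a triangle is the whole graph.

If $|J|\ge4$, any four vertices must now induce a four-cycle. Label it $1,2,3,4$ in order. At any basis with $d_3=1$, (5) gives $d_1=0$, and $d_j=0$ for one $j\in\{2,4\}$. Lemma 7(3), applied to the indices $1,j,3$, shows that $N_{13}<0$ at every such basis. But a pivot on $1$ preserves $d_3=1$ and, by (2), changes the sign of $N_{13}$. This contradiction proves $|J|\le3$.

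By (5), the graph cannot consist of two isolated vertices. It is therefore empty, a vertex, an edge, a path $1,2,3$, or a triangle. For the path, pivot to a basis with $d_3=1$ and $d_2=0$. In the other cases, pivot to a basis with $d_i=1$ for all $i\in J$, which exists for the triangle by (6). This gives the table. □

### 4.2 Solutions and Reversals

An LCP with a nondegenerate matrix can have $2^n$ solutions, as happens for $M=-I$ and $q=e$. Without cycles, the dimension plays no role.

**Theorem 9** *Let $M$ be nondegenerate and cycle-free.*

1. *For every $q$, the LCP has at most $1,2,3,4,4$ solutions in the five types, respectively.*
2. *Along any regular path, $t$ reverses direction at most $2|J|\le6$ times.*
3. *If $|J|=3$, then $M_{JJ^c}=0$. In particular, if $M$ is irreducible and $n\ge4$, only the first three types occur.*

**Proof** We may assume that $s$ is as in the table. We first record a consequence of (C1) and (C2). If $i,j$ are folds at the same basis, their $2\times2$ block has negative diagonal, positive off-diagonal entries and negative determinant. Its inverse is therefore positive. Since the remaining entries of the two rows are nonnegative,
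$$\xi\ge0,\quad (N\xi)_i\le0,\quad(N\xi)_j\le0\quad\Longrightarrow\quad\xi_i=\xi_j=0. \tag{7}$$

Consider a face of the cube on which $s$ is constant. Let $Z$ be its set of directions and $N$ the tableau at one of its vertices. Then $N_{ZZ}$ is a P-matrix. A solution with a basis in this face has $\xi=0$ outside $Z$, and $\xi_Z$ solves an LCP with matrix $N_{ZZ}$. So there is at most one such solution.

In the first four types, the cube is covered by $1,2,3,4$ faces of this kind. For the swallowtail, note that $s=\alpha_3$ when $\alpha_2=0$, and $s=\alpha_1$ when $\alpha_2=1$.

For the umbilic, three such faces cover the set $s=1$. The remaining bases have $\alpha_J=0$ or $\alpha_J=e$. Suppose a solution has a basis with $\alpha_J=0$. Write (1) there with $t=1$, so that $p\ge0$. A solution with a basis having $\alpha_J=e$ satisfies $y_J=0$, and (7) gives $\xi_J=0$. It therefore also has a basis with $\alpha_J=0$, and the two solutions coincide. This proves part 1.

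By Lemma 5, each index accounts for at most one local minimum and one local maximum of $t$. This proves part 2.

For part 3, let $g:=M_{Jk}$ with $k\notin J$. In the umbilic case, all indices of $J$ are folds at both $\emptyset$ and $J$. By (C1), $g\ge0$ and $h:=-M_{JJ}^{-1}g\ge0$. Since $M_{JJ}h\le0$, (7) gives $h=0$, so $g=0$.

In the swallowtail case, scale the diagonal of $M_{JJ}$ to $(1,1,-1)$. Apply (C1) to the folds $3,2,1,2$ at the bases $\emptyset,\{1\},\{2\},\{3\}$, respectively:
$$g_3\ge0,\qquad g_2\ge M_{21}g_1,\qquad g_1\ge M_{12}g_2,\qquad g_2\ge-M_{23}g_3 .$$
We have $M_{12}M_{21}>1$, and Lemma 7 gives $M_{12},M_{21}>0>M_{23}$. The middle two inequalities give $g_2\le0$. The outer two then give $g_2=g_3=0$, and the middle two give $g_1=0$. □

### 4.3 Solution by Linear Programming

Condition (C1) also constrains the indices outside $J$: a fold row is an objective for which every complementary basis on those indices is dual feasible. Solving an LCP through a suitable linear objective is an idea of Mangasarian [7]. Closely related sign conditions occur in the work of Pang and Chandrasekaran [10] and of Morris and Lawrence [8] on hidden Minkowski matrices. Here the objectives are supplied by the absence of cycles.

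**Theorem 10** *Let $M$ be rational, nondegenerate, irreducible and cycle-free, and suppose it is not a P-matrix. For rational $q$, all solutions of the LCP can be found in polynomial time, using at most $4n$ linear programs.*

**Proof** For $n\le3$ we enumerate the bases. Otherwise $M$ is of fold or cusp type. Since $s$ is quadratic, it is determined by the principal minors of order at most two. We can thus find $J$ and pivot to the form in Theorem 8.

Let $R:=J^c$. For each of the at most four values of $\alpha_J$, take a tableau with that value and set $\xi_J=0$. It suffices to solve the remaining LCP, with data $N_{RR}$ and $p_R$, and to test whether $y_J\ge0$. The matrix $N_{RR}$ is a P-matrix. By the usual perturbation of $p_R$ by $(\epsilon,\epsilon^2,\dots)$, with $\epsilon$ of polynomial size, we may assume that the solution is nondegenerate. Its basis remains feasible for the unperturbed problem.

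For $Z\subset R$, call a row $h\notin Z$ *signed on $Z$* if there is $\sigma\in\{1,-1\}$ such that $\sigma N^\beta_{hZ}\ge0$ for all $\beta\subset Z$. We maintain a tableau and a set $Z$ with two properties:

(i) the variables $\xi_j$, $j\notin Z$, vanish at the solution;

(ii) every row outside $Z$ is signed on $Z$.

These hold for $Z=R$. To check (ii), note that $N_{JR}\ge0$ at every basis with $\alpha_J=0$, by (C1). A pivot on one index of $J$ preserves this inequality, by (2). In the cusp case, a pivot on both gives $-N_{JJ}^{-1}N_{JR}\le0$.

While $Z\ne\emptyset$, irreducibility provides a row $h\notin Z$ with $N_{hZ}\ne0$. With its sign $\sigma$, solve
$$\min\ \sigma N_{hZ}\xi_Z\quad\text{subject to}\quad y_Z=N_{ZZ}\xi_Z+p_Z,\quad y_Z,\xi_Z\ge0 .$$
The reduced costs at a complementary basis $\beta\subset Z$ are $\sigma N^\beta_{hZ}\ge0$. Hence the basis of the LCP solution is optimal. It is nondegenerate, so the dual solution is unique, and solving the dual reveals these reduced costs. They are not all zero, since $N_{hZ}\ne0$.

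The variables with positive reduced cost are nonbasic at the LCP solution. Pivot to make them nonbasic, and let $Z'$ consist of the other indices of $Z$. Then (i) holds for $Z'$, and the rows outside $Z$ remain signed.

The new tableau differs from the optimal one by pivots in $Z'$. In every tableau reached by such pivots, we therefore have $N_{hZ'}=0$, and $\sigma N_{hj}>0$ for $j\in Z\setminus Z'$. A further pivot on such a $j$ keeps row $h$ signed, so
$$-\sigma N_{hj}N_{jk}/N_{jj}\ge0\qquad(k\in Z').$$
Since $N_{jj}>0$, we obtain $N_{jZ'}\le0$. Thus (ii) holds for $Z'$.

After at most $n$ rounds, $Z$ is empty and the solution is known. Every tableau is a principal pivot transform of the input, so all the programs have polynomial size. □

### 4.4 General Bounds

For the mixed complementarity problem on $B=\{z\mid l\le z\le u\}$, with $l<u$, the projection $\pi_B(x)$ replaces $x_+$ in $A$. The walls are now $x_i=l_i$ and $x_i=u_i$, and Definition 3 is otherwise unchanged.

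Free variables are always basic and can be eliminated. This replaces $M$ by a nondegenerate Schur complement and preserves cycles. Variables bounded only above can be reflected. We may therefore assume that $l$ is finite. Let $T:=\{i\mid u_i<\infty\}$, and consider one more condition on every tableau and all $i\ne j$:

(C3) If $N_{ii}<0$, and $i\in T$ or $j\in T$, then $N_{ij}=0$.

**Theorem 11** *Let $M$ be nondegenerate and $l$ finite. The following are equivalent:*

(a) *$M$ is cycle-free on $B$.*

(b) *There is no cycle of four pivots on $B$.*

(c) *Conditions (C1), (C2) and (C3) hold.*

*If $B$ is bounded, they hold exactly when either $M$ is a P-matrix, or some row $i$ is a negative multiple of $e_i^\top$ and deleting row and column $i$ leaves a P-matrix.*

**Proof** Again (a) implies (b). Near a vertex of $B$, a translation and reflections turn $A$ into the normal map of an LCP with matrix $DMD$. Here $D$ is diagonal, with entry $-1$ at the indices at upper bound and $1$ elsewhere. A cycle of an LCP can be made arbitrarily small by scaling $q$ and $x^0$. So (b) and Theorem 6 give (C1) and (C2) for every such $DMD$. Since $(DMD)^\alpha=DM^\alpha D$, condition (C3) follows.

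Assume (c), which is invariant under these reflections, and suppose there is a cycle. At a point where $t$ is least, reflect and translate so that the wall crossed is $x_i=l_i=0$ and every nonbasic $z_j$ is at a lower bound of zero. Put $w:=\pi_B(x)-x$, whose components in $T$ may have either sign.

The linear equation in (1) still holds. The terms of (3) are still nonnegative, because those with $j\in T$ vanish. Also $\Delta z_j\Delta w_j\le0$ for any two points. The proof of Lemma 5 therefore applies, and the cycle cannot cross this wall again. This proves (a).

If $B$ is bounded, (C3) says that a fold row is zero off the diagonal. That row then has the same form in every tableau, and (C2) excludes folds at all other indices. This gives the stated form of $M$. Conversely, in a matrix of that form only the index $i$ is ever a fold, and (c) holds. □

## 5 Examples

We now show that every type occurs and that the solution counts in Theorem 9 are attained. P-matrices need no comment. None of the five sign functions alternates around a square, so only (C1) has to be checked. A pivot on a fold multiplies the off-diagonal entries of its row by a positive number. It is thus enough to check one end of each edge on which $s$ changes.

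### 5.1 Folds and Cusps

Let $E$ be a matrix of ones, and put
$$M=\begin{bmatrix}K&E\\0&I\end{bmatrix},\qquad K=\begin{bmatrix}-1\end{bmatrix}\quad\text{or}\quad K=\begin{bmatrix}-1&2\\2&-1\end{bmatrix}.$$
These matrices are of fold and cusp type. At every basis with $\alpha_J=0$, the fold rows are the rows of $[K\ E]$, whose off-diagonal entries are positive. Hence all nearby matrices, including irreducible ones, are cycle-free. For $q=e$ there are two and three solutions, respectively.

The matrix of Example 2 has $s=\alpha_1\alpha_2$, which is the cusp pattern after a pivot. The sign pattern alone therefore does not exclude cycles.

### 5.2 The Exceptional Types

Let
$$S=\begin{bmatrix}1&1&-1\\4&1&-2\\1&3&-2\end{bmatrix},\qquad U=\begin{bmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{bmatrix}.$$
The minors of $S$ on $\{1,2\},\{1,3\},\{2,3\},\{1,2,3\}$ are $-3,-1,4,-1$, so $S$ has the swallowtail pattern. The six fold rows to be checked are as follows.

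| basis | fold | row |
|---|---|---|
| $\emptyset$ | 3 | $(1,3,-2)$ |
| $\{1\}$ | 2 | $(4,-3,2)$ |
| $\{1\}$ | 3 | $(1,2,-1)$ |
| $\{2\}$ | 1 | $(-3,1,1)$ |
| $\{3\}$ | 2 | $(3,-2,1)$ |
| $\{1,2,3\}$ | 1 | $(-4,1,1)$ |

Thus $S$ is cycle-free. For $q=(-1,-3,0)$, the solutions are $z=(1,0,0)$, $(\frac23,\frac13,0)$, $(2,0,1)$ and $(0,3,0)$.

The matrix $U$ is familiar from Murty's work on the number of solutions [9]. It has the umbilic pattern. The rows to be checked are those of $U$ and of $U^{-1}=U/9$, so it is cycle-free. For $q=e$, the solutions are $0,e_1,e_2,e_3$.

### 5.3 A Degenerate Matrix

Let $n=3$ and $(Mz)_i=-z_{i+1}$, with indices modulo $3$. The diagonal of $M$ is zero, and $t$ may now be constant along an edge of a path. The equations are
$$w_i+z_{i+1}=p_i(t).$$
Take $p=(\tau,1-\tau,2)$ with $\tau=t+\frac12$. For $0<\tau<1$ there are two solutions, one with $z=0$ and one with $w=0$. They are joined by two edges at $\tau=0$ and by two more at $\tau=1$. This is a cycle of six pivots.

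There is no cycle of four. By symmetry, we may suppose that on such a cycle $x_3$ keeps its sign while $(x_1,x_2)$ visits all four quadrants.

If $x_3<0$, then $w_2=p_2$. The two crossings of $x_2=0$ both have $p_2=0$, but one has $p_1=0$ and the other $p_1>0$. They occur at different values of $t$, so $p_2\equiv0$, although $w_2>0$ on part of the cycle. If $x_3>0$, the same argument applies to $z_1=p_3$ and the crossings of $x_1=0$. Thus Theorem 6 fails without nondegeneracy.

## 6 Conclusion

For nondegenerate matrices, the possibility of a cycle is decided by cycles of four pivots, and immunity is very restrictive. On a bounded box, an irreducible nondegenerate matrix of order at least two is immune only if it is a P-matrix. On the orthant, the other irreducible nondegenerate cases are the fold and cusp types and two types of order three. All of these can be solved by linear programming.

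Two questions remain open. One is to characterize the cycle-free matrices which have zero principal minors. The other is to decide, for one fixed $q$, whether some start cycles; the cycles constructed here use the freedom to choose $q$.
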